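# SYSTEMS OF MONOTONE INCLUSIONS WITH A DIAGONAL ONE-SIDED LIPSCHITZ CONDITION: A STEP SIZE THRESHOLD AND A COMPLEXITY LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Boţ, Csetnek and Nagy solves systems of monotone inclusions whose coupling operators are jointly monotone and Lipschitz continuous in all variables. We keep joint monotonicity, but require only that the $i$-th coupling operator be one-sided $\lambda_i$-Lipschitz in its own variable, together with a growth condition at infinity. Let $\Lambda=\sum_i\lambda_i>0$, and let the step sizes $\gamma_n$ decrease to zero so that $1/\gamma_n$ has bounded increments. We prove that the error-free algorithm converges weakly to a solution of every solvable system if and only if $\sum_n\gamma_n^2=+\infty$ and $\sum_n\gamma_ne^{-2/(\Lambda\gamma_n)}<+\infty$. In particular, $\gamma_n=c/(\Lambda\log(n+2))$ is admissible exactly when $c<2$. For $\sigma$-strongly monotone equations in infinite dimension, with $\sum_i(\lambda_i-\sigma)>0$, no deterministic method has a linear worst-case rate. Accuracy $\varepsilon$ requires on the order of $\log^2(1/\varepsilon)$ evaluations, and the algorithm attains this bound within an asymptotic factor of four.

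*2020 Mathematics Subject Classification:* 47H05, 65K05, 90C25, 90C60.

*Key words and phrases:* Coupled systems, Forward-backward-forward algorithm, Log-Lipschitz operator, Lower complexity bound, Monotone inclusion.

## 1. Introduction and Problem Formulation

Splitting methods for systems of monotone inclusions usually evaluate the coupling between the variables explicitly, so some regularity of the coupling is needed. Attouch, Briceño-Arias and Combettes [2] assumed cocoercivity. Using the forward-backward-forward method [18, 6], Boţ, Csetnek and Nagy [4] replaced this by joint monotonicity and Lipschitz continuity of each coupling operator in all variables (see [8] for a related model).

We ask how much of this last assumption is needed. For $m$ inclusions it consists of $m$ diagonal conditions, on the dependence of each operator on its own variable, and $m(m-1)$ cross conditions. For the gradient of a convex function, the diagonal conditions imply the others [13]. For a monotone coupling they do so only up to a logarithm. We determine what this logarithm costs, both for the algorithm of [4] and for arbitrary deterministic methods, in the following setting.

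**Problem 1.1.** Let $\mathcal H_1,\dots,\mathcal H_m$ be real Hilbert spaces with product $\mathcal H$, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\Lambda:=\sum_{i=1}^m\lambda_i>0$. Let $B=(B_1,\dots,B_m):\mathcal H\to\mathcal H$ fulfill

$$\langle x-y|Bx-By\rangle\ge0\quad\text{for all }x,y\in\mathcal H,\tag{1.1}$$

$$\langle x_i-y_i|B_ix-B_iy\rangle\le\lambda_i\|x_i-y_i\|^2\quad\text{whenever }x_j=y_j\text{ for all }j\ne i,\tag{1.2}$$

$$M:=\sup\{\|Bx-By\|:\|x-y\|\le1\}<+\infty.\tag{1.3}$$

The other data are as in [4]. For each $i$, $A_i$ is maximally monotone on a real Hilbert space $\mathcal G_i$, $C_i$ is monotone with a $\nu_i$-Lipschitz continuous inverse $C_i^{-1}:\mathcal G_i\to\mathcal G_i$, and $L_i:\mathcal H_i\to\mathcal G_i$ is linear and continuous. We seek a *primal-dual solution*, that is, a pair $(\bar x,\bar v)$ with

$$0=L_i^*\bar v_i+B_i\bar x,\qquad\bar v_i\in(A_i\,\Box\,C_i)(L_i\bar x_i),\qquad i=1,\dots,m.\tag{1.4}$$

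No continuity of $B$ is assumed. Condition (1.2) holds if $B_i$ is $\lambda_i$-Lipschitz continuous in $x_i$ alone. Condition (1.3) concerns only the behaviour at infinity, since on bounded sets it follows from (1.1) and (1.2) (Proposition 2.1). Every system considered in [4] is an instance of Problem 1.1.

In [4] the step sizes are bounded away from zero. For Problem 1.1 such steps can fail however small they are (Remark 4.1). We call a sequence $(\gamma_n)_{n\ge0}$ of positive numbers *regular* if it is nonincreasing, tends to $0$, and satisfies $\sup_n(1/\gamma_{n+1}-1/\gamma_n)<+\infty$.

Our main result is the combination of Theorems 3.1 and 4.1. Fix $\lambda_1,\dots,\lambda_m$ and a regular sequence. The error-free algorithm of [4] converges weakly to a primal-dual solution, for every solvable instance and every starting point, **if and only if**

$$\sum_{n\ge0}\gamma_n^2=+\infty\qquad\text{and}\qquad\sum_{n\ge0}\gamma_n\exp\Big(-\frac{2}{\Lambda\gamma_n}\Big)<+\infty.\tag{1.5}$$

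The first condition is familiar from the proximal point algorithm [5]. The second is the exact price of weakening Lipschitz continuity to (1.2)–(1.3). When it fails, the iterates may approach the solution set while oscillating along it forever.

Our second result, Theorem 5.2, concerns $\sigma$-strongly monotone equations in infinite dimension, with $\Lambda_\sigma=\sum_i(\lambda_i-\sigma)>0$. Under a natural normalization, the optimal deterministic number of evaluations for accuracy $\varepsilon\to0$ lies between $\frac14+o(1)$ and $1+o(1)$ times $(\Lambda_\sigma/\sigma)\log^2(1/\varepsilon)$.

Other relaxations of Lipschitz continuity have been studied. The locally Lipschitz and $(L_0,L_1)$-Lipschitz classes of [15, 11, 17] do not contain Problem 1.1, whose operators need not be locally Lipschitz continuous. The multiblock complexity bounds in [14] assume bounds on the cross derivatives. Hölder or merely continuous operators can be treated with smaller steps or line searches [9, 18], but these results give neither the threshold (1.5) nor the complexity of the present class.

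Section 2 derives the modulus of continuity of $B$. Sections 3 and 4 prove the sufficiency and the necessity of (1.5), respectively. Section 5 deals with strongly monotone systems.

## 2. Notations and Preliminaries

We use the terminology of [3]. Inner products are written $\langle\cdot|\cdot\rangle$ and weak convergence is written $\rightharpoonup$. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$, and the parallel sum is $A\,\Box\,C=(A^{-1}+C^{-1})^{-1}$. An operator $T$ is *uniformly monotone* if $\langle x-y|Tx-Ty\rangle\ge\phi(\|x-y\|)$ for an increasing function $\phi$ vanishing only at $0$. It is *$\sigma$-strongly monotone* if one can take $\phi(d)=\sigma d^2$.

We need three standard facts.

* **(F1)** An everywhere defined monotone operator is locally bounded [3]. In finite dimension it is continuous almost everywhere [1].
* **(F2)** The sum of a maximally monotone operator and an everywhere defined continuous monotone operator is maximally monotone. Its graph is sequentially closed in the weak$\times$strong topology, and it has exactly one zero if it is strongly monotone [3].
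* **(F3)** If $Z\neq\varnothing$, $\|x_n-z\|$ converges for every $z\in Z$, and all weak sequential cluster points of $(x_n)$ lie in $Z$, then $(x_n)$ converges weakly to a point of $Z$ [3].

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Let $V(w)=(\rho+\mathrm i\tau)w$, where $\rho$ and $\tau$ are differentiable real functions of the polar coordinates $(r,\varphi)$ of $w\neq0$. For $h=(h_1+\mathrm ih_2)w/r$, differentiation gives

$$\langle h|DV(w)h\rangle=(\rho+r\rho_r)h_1^2+(r\tau_r+\rho_\varphi)h_1h_2+(\rho+\tau_\varphi)h_2^2.\tag{2.1}$$

In finite dimension, the fact that a bound on the symmetric gradient yields a second-difference estimate and a logarithmic modulus of continuity goes back to Reimann [16]. We need a Hilbert space version with the exact coefficient of the logarithm, so we give a proof.

**Proposition 2.1.** *Let $B$ satisfy (1.1) and (1.2), and put $\Omega(x,r)=\sup_{\|h\|\le r}\|B(x+h)-Bx\|$. For all $x,y,h\in\mathcal H$:*

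*(i) $0\le\langle x-y|Bx-By\rangle\le\Lambda\|x-y\|^2$.*

*(ii) $\|B(x+h)-2Bx+B(x-h)\|\le4\Lambda\|h\|$.*

*(iii) $B$ is bounded on bounded sets and, if $0<d=\|x-y\|\le1$, then*

$$\|Bx-By\|\le d\,\big(\Lambda\log(1/d)+3\Lambda+\Omega(x,1)\big).$$

*Proof.* (i) Restrict $B$ to $\prod_i\operatorname{span}\{x_i,y_i\}$ and project its values onto this subspace. This preserves (1.1), (1.2) and the quantity to be estimated, so we may assume $\dim\mathcal H<+\infty$.

By (F1), the mollifications $B^\epsilon$ of $B$ are well defined and converge to $B$ at its points of continuity. They satisfy (1.1) and (1.2). At any point $z$, the form $q(h)=\langle h|DB^\epsilon(z)h\rangle$ is nonnegative, so $\sqrt q$ is a seminorm. Hence

$$q(h)\le\Big(\sum_i\sqrt{\lambda_i}\,\|h_i\|\Big)^2\le\Lambda\|h\|^2.$$

Integrating along segments and letting $\epsilon\to0$ proves (i) at pairs of continuity points.

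For general $x,y$, put $h=x-y$ and choose continuity points $x^s=x+sh+O(s^2)$ and $y^s=y-sh+O(s^2)$ as $s\downarrow0$. Monotonicity and local boundedness give $\langle h|Bx^s-Bx\rangle\ge-O(s)$ and $\langle h|By-By^s\rangle\ge-O(s)$. Thus

$$\langle h|Bx-By\rangle\le\langle x^s-y^s|Bx^s-By^s\rangle+O(s)\le\Lambda\|h\|^2+O(s).$$

(ii) Write $Q(a,b)=\langle a-b|Ba-Bb\rangle$. For every $k\in\mathcal H$,

$$\begin{aligned}\langle k|B(x+h)-2Bx+B(x-h)\rangle={}&\tfrac12Q(x+h,x-h)+2Q(x,x+k)\\&-Q(x+h,x+k)-Q(x-h,x+k).\end{aligned}$$

By (i), this is at most $2\Lambda(\|h\|^2+\|k\|^2)$. Take the supremum over $\|k\|=\|h\|$.

(iii) By (ii), $\Omega(x,2r)\le2\Omega(x,r)+4\Lambda r$ and $2\Omega(x,r)\le\Omega(x,2r)+4\Lambda r$. The first inequality and (F1) give boundedness on bounded sets. The second gives $\Omega(x,2^{-j})\le2^{-j}(\Omega(x,1)+2\Lambda j)$, so $B$ is continuous.

Let $e=(y-x)/d$. By (i), $|\langle e|By-Bx\rangle|\le\Lambda d$. It remains to estimate $\langle k|By-Bx\rangle$ for unit vectors $k\perp e$.

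Identify $\operatorname{span}\{e,k\}$ with $\mathbb C$ through $e=1$ and $k=\mathrm i$. Let $V(w)=(\rho+\mathrm i\tau)w$ be the projection of $B(x+w)-Bx$ onto this plane. Then $V$ satisfies (i), $V(0)=0$, and $\langle k|By-Bx\rangle=d\,\tau(d,0)$. It suffices to prove

$$|\tau(d,0)|\le\Lambda\log(1/d)+\tfrac\pi2\Lambda+\max_{|w|=1}|V(w)|.\tag{2.2}$$

Since $V$ is continuous, we may mollify it and subtract its value at $0$, and so assume it smooth.

We have $0\le\rho\le\Lambda$, and the form (2.1) lies between $0$ and $\Lambda|h|^2$. Evaluating it at $(0,1)$ and at $(1,\pm1)/\sqrt2$ gives

$$|\tau_\varphi|\le\Lambda,\qquad|r\tau_r+\rho_\varphi|\le\Lambda.$$

Let $\bar\tau(r)$ be the mean of $\tau(r,\cdot)$. The first bound gives $|\tau(d,0)-\bar\tau(d)|\le\pi\Lambda/2$. Since $\rho_\varphi$ has mean zero, the second gives $|\bar\tau'(r)|\le\Lambda/r$. Integration from $d$ to $1$ proves (2.2). ∎

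**Remark 2.1.** The proof also applies when $\Lambda=0$, and then shows that $B$ is affine with skew linear part. Thus the linearity of the couplings in [4, Section 4], where no $B_i$ depends on its own variable, is forced by joint monotonicity, up to an additive constant.

## 3. The Primal-dual Splitting Algorithm

The following scheme is [4, Algorithm 3.1] without error terms and with unrestricted positive step sizes.

**Algorithm 3.1.** Choose $x_0\in\mathcal H$ and $v_0\in\mathcal G:=\prod_i\mathcal G_i$. For $n\ge0$ compute, each line for all $i=1,\dots,m$,

$$\left\lfloor\begin{array}{l}p_{i,n}=x_{i,n}-\gamma_n(L_i^*v_{i,n}+B_ix_n)\\ r_{i,n}=J_{\gamma_nA_i^{-1}}\big(v_{i,n}-\gamma_n(C_i^{-1}v_{i,n}-L_ix_{i,n})\big)\\ x_{i,n+1}=x_{i,n}-\gamma_n(L_i^*r_{i,n}+B_ip_n)\\ v_{i,n+1}=r_{i,n}-\gamma_n\big(C_i^{-1}r_{i,n}-C_i^{-1}v_{i,n}-L_i(p_{i,n}-x_{i,n})\big).\end{array}\right.$$

**Theorem 3.1.** *Assume that Problem 1.1 is solvable and that $(\gamma_n)_{n\ge0}$ is regular and satisfies (1.5). Then there is a primal-dual solution $(\bar x,\bar v)$ such that:*

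*(i) $(x_n,v_n)\rightharpoonup(\bar x,\bar v)$ and $(p_n,r_n)\rightharpoonup(\bar x,\bar v)$.*

*(ii) If $B$ and all $C_i^{-1}$ are uniformly monotone, both sequences converge strongly.*

*Proof.* As in [4], define on $\mathcal H\times\mathcal G$

$$\mathbf A(x,v)=\{0\}\times\prod_iA_i^{-1}v_i,\qquad\mathbf B(x,v)=\big((B_ix+L_i^*v_i)_i,\ (C_i^{-1}v_i-L_ix_i)_i\big).$$

The operator $\mathbf A$ is maximally monotone, $\mathbf B$ is monotone, and the zeros of $\mathbf T=\mathbf A+\mathbf B$ are the primal-dual solutions.

The operator $\mathbf B$ differs from $(x,v)\mapsto(Bx,0)$ by an operator with Lipschitz constant $\beta=\max_i\nu_i+\max_i\|L_i\|$. Put

$$K=4\Lambda+2M+2\beta,\qquad\omega(d)=d\,\big(K+\Lambda\max\{0,\log(1/d)\}\big),\qquad\omega(0)=0.$$

Proposition 2.1 and (1.3) give

$$\|\mathbf{Bx}-\mathbf{By}\|\le\omega(\|\mathbf x-\mathbf y\|),\qquad\|\mathbf B(\mathbf x+\mathbf h)-2\mathbf{Bx}+\mathbf B(\mathbf x-\mathbf h)\|\le K\|\mathbf h\|.\tag{3.1}$$

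For distances greater than one, the first estimate follows by subdividing the segment. The function $\omega$ is increasing, and it is subadditive because $\omega(d)/d$ is nonincreasing. By (F2), $\mathbf T$ is maximally monotone.

Write $\mathbf x_n=(x_n,v_n)$, $\mathbf p_n=(p_n,r_n)$ and

$$d_n=\|\mathbf x_n-\mathbf p_n\|,\qquad\mathbf e_n=\mathbf{Bp}_n-\mathbf{Bx}_n,\qquad\mathbf t_n=\gamma_n^{-1}(\mathbf x_n-\mathbf p_n)+\mathbf e_n.$$

The algorithm reads

$$\mathbf p_n=J_{\gamma_n\mathbf A}(\mathbf x_n-\gamma_n\mathbf{Bx}_n),\qquad\mathbf x_{n+1}=\mathbf p_n-\gamma_n\mathbf e_n=\mathbf x_n-\gamma_n\mathbf t_n,\tag{3.2}$$

and $\mathbf t_n\in\mathbf{Tp}_n$.

*Step 1: distances to solutions.* For a zero $\mathbf z$ of $\mathbf T$, expansion gives Tseng's identity

$$\|\mathbf x_{n+1}-\mathbf z\|^2=\|\mathbf x_n-\mathbf z\|^2+\gamma_n^2\|\mathbf e_n\|^2-d_n^2-2\gamma_n\langle\mathbf p_n-\mathbf z|\mathbf t_n\rangle,\tag{3.3}$$

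in which the inner product is nonnegative. We claim that

$$\gamma^2\omega(d)^2-d^2\le\Lambda e^{2K/\Lambda}\,\gamma e^{-2/(\Lambda\gamma)}\qquad(d\ge0,\ 0<\gamma\le1/K).\tag{3.4}$$

Indeed, $\delta=e^{(K-1/\gamma)/\Lambda}\le1$ satisfies $\gamma\omega(\delta)=\delta$, so the left side is nonpositive for $d\ge\delta$. For $d=\delta e^{-s}$ with $s>0$, it equals $\delta^2e^{-2s}(2\Lambda\gamma s+\Lambda^2\gamma^2s^2)$, which is at most $\Lambda\gamma\delta^2$.

By (3.4) and (1.5), the positive parts of $\gamma_n^2\|\mathbf e_n\|^2-d_n^2$ are summable. Hence (3.3) shows that $\|\mathbf x_n-\mathbf z\|$ converges and that

$$\sum_{n\geq 0}\big|d_n^2-\gamma_n^2\|\mathbf e_n\|^2\big|<+\infty.\tag{3.5}$$

*Step 2: small residuals along a subsequence.* Put $\eta_n=\gamma_n(K+4\Lambda\log(1/\gamma_n))$. From now on $n$ is so large that $\gamma_n\le1$, $\eta_n\le1/4$ and $\eta_n^2\le\gamma_n$. For $a\ge0$,

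$$\gamma_n\omega(a)\le\omega(\gamma_na)\le\eta_n\max\{a,\gamma_n^3\}.\tag{3.6}$$

With $D_n=\max\{d_n,\gamma_n^3\}$, this yields successively

$$\gamma_n\|\mathbf e_n\|\le\eta_nD_n,\qquad\gamma_n\|\mathbf t_n\|\le2D_n,\qquad\omega(\gamma_n\|\mathbf e_n\|)\le D_n.\tag{3.7}$$

Let $I=\{n:d_n\ge\gamma_n^3\}$. By (3.5) and (3.7),

$$\sum_{n\in I}D_n^2<+\infty,\qquad D_n\to0,\qquad\|\mathbf t_n\|\le2\gamma_n^2\ \text{ for }n\notin I.\tag{3.8}$$

If $\liminf\|\mathbf t_n\|>0$, then all large $n$ belong to $I$ and $\sum\gamma_n^2\|\mathbf t_n\|^2<+\infty$, contradicting (1.5). Thus $\liminf\|\mathbf t_n\|=0$.

*Step 3: the residuals almost decrease.* Let $c\ge1$ bound the increments of $1/\gamma_n$. Then

$$0\le\gamma_n/\gamma_{n+1}-1\le c\gamma_n,\qquad0\le\gamma_n-\gamma_{n+1}\le c\gamma_n^2.$$

Put $u_n=\|\mathbf t_{n+1}-\mathbf t_n\|$ and $\mathbf g_n=\mathbf e_{n+1}-(\gamma_n/\gamma_{n+1})\mathbf e_n$. By (3.2), $\mathbf p_{n+1}-\mathbf p_n=\gamma_{n+1}(\mathbf g_n-\mathbf t_{n+1})$. The monotonicity of $\mathbf T$ therefore gives

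$$\|\mathbf t_{n+1}\|^2-\|\mathbf t_n\|^2+u_n^2=2\langle\mathbf t_{n+1}-\mathbf t_n|\mathbf t_{n+1}\rangle\le2u_n\|\mathbf g_n\|.\tag{3.9}$$

To estimate $\mathbf g_n$ without losing a logarithm, we isolate a second difference. With $\mathbf y_n=2\mathbf x_{n+1}-\mathbf x_n$,

$$\begin{aligned}\mathbf g_n={}&(\mathbf{Bp}_{n+1}-\mathbf{By}_n)+(\mathbf{By}_n-2\mathbf{Bx}_{n+1}+\mathbf{Bx}_n)\\&+(\mathbf{Bx}_{n+1}-\mathbf{Bp}_n)-(\gamma_n/\gamma_{n+1}-1)\mathbf e_n.\end{aligned}$$

By (3.1) and (3.7), the last three terms have norms at most $2KD_n$, $D_n$ and $cD_n$, respectively. For the first term, note that

$$\mathbf p_{n+1}-\mathbf y_n=\gamma_{n+1}(\mathbf t_n-\mathbf t_{n+1})+\gamma_{n+1}\mathbf e_{n+1}+(\gamma_n-\gamma_{n+1})\mathbf t_n.$$

By subadditivity, (3.6) and (3.7),

$$\begin{aligned}\|\mathbf{Bp}_{n+1}-\mathbf{By}_n\|&\le\omega(\gamma_{n+1}u_n)+\omega(\gamma_{n+1}\|\mathbf e_{n+1}\|)+\omega(2c\gamma_nD_n)\\&\le\tfrac14u_n+2D_{n+1}+cD_n.\end{aligned}$$

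Hence $\|\mathbf g_n\|\le u_n/4+c_1(D_n+D_{n+1})$ for a constant $c_1$. Inserting this in (3.9) and maximizing over $u_n$ gives

$$\|\mathbf t_{n+1}\|^2\le\|\mathbf t_n\|^2+4c_1^2(D_n^2+D_{n+1}^2).\tag{3.10}$$

*Step 4: conclusion.* Fix $\epsilon>0$. For a large $n$ with $\|\mathbf t_n\|>\epsilon$, let $k<n$ be the last index with $\|\mathbf t_k\|\le\epsilon$. By Step 2, $k$ exists and tends to infinity with $n$. By (3.8), the indices $k+1,\dots,n$ belong to $I$. Summing (3.10), we obtain

$$\|\mathbf t_n\|^2\le\epsilon^2+8c_1^2\Big(D_k^2+\sum_{j\in I,\,j>k}D_j^2\Big)=\epsilon^2+o(1).$$

Thus $\mathbf t_n\to0$. Since $d_n\to0$, (F2) shows that every weak sequential cluster point of $(\mathbf x_n)$ is a zero of $\mathbf T$. Now (i) follows from Step 1 and (F3).

In the situation of (ii), with the corresponding moduli,

$$\phi_B(\|p_n-\bar x\|)+\sum_i\phi_{C_i^{-1}}(\|r_{i,n}-\bar v_i\|)\le\langle\mathbf p_n-(\bar x,\bar v)|\mathbf t_n\rangle\to0.$$

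Together with $d_n\to0$, this proves (ii). ∎

**Remark 3.1.** Estimate (3.4) treats a modulus of continuity as a Lipschitz bound with an additive error, an idea familiar from [10]. The second condition in (1.5) is used only to sum these errors. If $B$ is Lipschitz continuous, then $\gamma_n\|\mathbf e_n\|\le d_n$ for large $n$, and the first condition alone suffices.

## 4. Necessity of the Step Size Conditions

**Theorem 4.1.** *Let $m\ge1$ and $\lambda_1,\dots,\lambda_m\ge0$ with $\Lambda>0$. Let $(\gamma_n)_{n\ge0}$ be positive and nonincreasing with limit $0$, and suppose that (1.5) fails. Then there are a solvable instance of Problem 1.1 with $\dim\mathcal H_i\le3$ and a starting point for which Algorithm 3.1 does not converge to a primal-dual solution. If the second condition in (1.5) fails, $(x_n)$ can be made bounded and divergent.*

The example starts from the classical spiral field $\mathrm iw\log(1/|w|)$, whose symmetric gradient is bounded (see [7]). Its rotation keeps the iterates at a small distance from a segment of solutions. We add a drift along the segment, proportional to the square of this distance, and reverse its direction at a sparse sequence of scales. The spiral leaves almost no room in Proposition 2.1(i), so the drift has to be compensated by a change in the rotation speed.

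Call $b:\mathbb R\to[-\frac12,\frac12]$ a *profile* if it is $1$-Lipschitz continuous, vanishes on $(-\infty,0]$, and is piecewise affine with finitely many pieces on each bounded interval. Put

$$s(\ell)=\tfrac14\big(e^{-\ell}+|b'(\ell)|\big)\quad(\ell>0),\qquad k(\ell)=1+2\int_0^{\max\{\ell,0\}}(1-s(l))\,dl.$$

Note that $0<s\le\frac12$, that $k\ge1$, and that $k$ is $2$-Lipschitz continuous.

For $(w,t)\in\mathbb C\times\mathbb R$ with $r=|w|>0$, let $\ell=\log(1/r)$, let $\bar t$ be the projection of $t$ onto $[-1,1]$, and let $\xi=\bar t-b(\ell)$, so that $|\xi|\le\frac32$. Define

$$\kappa(r,t)=k(\ell)-\frac{\xi^2}{12\max\{r,1\}},\qquad F(r,t)=\frac{\min\{r,1\}^2}{12}\,\xi+t-\bar t,$$

$$G_b(w,t)=\big((1+\mathrm i\kappa(r,t))w,\ F(r,t)\big),\qquad G_b(0,t)=(0,t-\bar t).\tag{4.1}$$

The operator $G_b$ is continuous and its set of zeros is $\{0\}\times[-1,1]$. It differs from the linear map $(w,t)\mapsto((1+\mathrm i)w,t)$ by a bounded map, so it satisfies (1.3).

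**Lemma 4.1.** *For every profile $b$ and all $z,z'\in\mathbb C\times\mathbb R$,*

$$0\le\langle z-z'|G_bz-G_bz'\rangle\le2\|z-z'\|^2.$$

*Proof.* Away from the axis $w=0$, the operator is smooth outside the planes $t=\pm1$ and a locally finite family of cylinders. A generic segment misses the axis and meets these surfaces finitely often. By integration and continuity, it suffices to prove $0\le q\le2\|h\|^2$ at smooth points, where, by (2.1),

$$q:=\langle h|DG_b\,h\rangle=q_0+(F_rh_1+r\kappa_th_2)h_3+F_th_3^2.$$

Here $q_0=H+r\kappa_rh_1h_2$ and $H=h_1^2+h_2^2$.

Let $r<1$ and put $u=h_1-h_2$. Then $r\kappa_r=-2(1-s)-\xi b'/6$, so

$$q_0=(1-s)u^2+sH-\tfrac16\xi b'h_1h_2.$$

The last term has modulus at most $|b'|H/8$. Since $s=(r+|b'|)/4$ and $u^2\le2H$,

$$\tfrac12u^2+\Big(\frac r4+\frac{|b'|}8\Big)H\le q_0\le\Big(2-\frac r4\Big)H.\tag{4.2}$$

*Case $r<1$, $|t|<1$.* Here

$$q=q_0+\tfrac16r\xi uh_3+\tfrac1{12}rb'h_1h_3+\tfrac1{12}r^2h_3^2.$$

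The two mixed terms have moduli at most $\frac12u^2+\frac1{32}r^2h_3^2$ and $\frac1{24}|b'|h_1^2+\frac1{24}r^2h_3^2$, respectively. As $\frac1{32}+\frac1{24}<\frac1{12}$, (4.2) gives $q\ge0$. Their sum is also at most $\frac r2\sqrt H|h_3|\le\frac r4(H+h_3^2)$, which gives $q\le2\|h\|^2$.

*Case $r<1$, $|t|>1$.* Here $q=q_0+\frac1{12}r(2\xi+b')h_1h_3+h_3^2$. The mixed term has modulus at most $\frac r4(H+h_3^2)$, and both bounds follow from (4.2).

*Case $r>1$.* Here $|\xi|\le1$ and $|q_0-H|\le H/24$. If $|t|>1$, then $q-q_0=h_3^2$. If $|t|<1$, then $q-q_0=\frac1{12}(h_3^2-2\xi h_2h_3)$, which lies between $-H/12$ and $H/12+h_3^2/6$. Both bounds follow. ∎

When all $L_i$ vanish, a primal step of Algorithm 3.1 for $G_b$ has the form

$$(\tilde w,\tilde t)=(w,t)-\gamma G_b(w,t),\qquad(w^+,t^+)=(w,t)-\gamma G_b(\tilde w,\tilde t).\tag{4.3}$$

**Lemma 4.2.** *Let $b$ be a profile which equals a constant $b_\infty$ for all large $\ell$.*

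*(i) There is $c>0$ such that, whenever $0<\gamma\le1/100$, $w\ne0$ and $|t|\le1$, the step (4.3) satisfies*

$$|\tilde w|\ge|w|/2,\qquad|w^+|\ge\min\{|w|,\,ce^{-1/(2\gamma)}\},\qquad|t^+|\le1.$$

*(ii) Let $1/100\ge\gamma_n\downarrow0$ and $\sum\gamma_ne^{-1/\gamma_n}=+\infty$. Then every orbit of (4.3) with $w_0\ne0$ and $|t_0|\le1$ converges to $(0,b_\infty)$.*

*Proof.* (i) A tilde denotes evaluation at $(\tilde w,\tilde t)$. Put $y=\gamma\kappa>0$ and $\tilde y=\gamma\tilde\kappa$. Then

$$\tilde w=(1-\gamma-\mathrm iy)w,\qquad w^+=\chi w,\qquad\chi=1-(\gamma+\mathrm i\tilde y)(1-\gamma-\mathrm iy).$$

In particular, $1-\gamma\le\tilde r/r\le1+y$. Since $k$ is $2$-Lipschitz continuous and $0\le k-\kappa\le3/16$, it follows that $|\tilde y-y|\le\gamma(2y+1)$.

Let $\chi_0=1-y^2-\mathrm iy$. Then

$$|\chi_0-\chi|=\big|(\gamma+\mathrm i(\tilde y-y))(1-\gamma-\mathrm iy)-\mathrm i\gamma y\big|\le3\gamma(1+y)^2,$$

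$$|\chi_0|=\sqrt{1-y^2+y^4}\ge\max\Big\{y,\ \frac{\sqrt3}2,\ \frac{1+y^2}2\Big\}.$$

As $(1+y)^2\le4|\chi_0|$, we obtain $|\chi|\ge(1-12\gamma)|\chi_0|$. Thus $|\chi|\ge\frac12$ always, and $|\chi|\ge1$ when $\kappa\ge1/\gamma+24$.

Because $b$ is eventually constant, $s$ is integrable. Hence $\kappa\ge2\log(1/r)-c_0$ for a constant $c_0$. For a suitable $c>0$, therefore, $r\le2ce^{-1/(2\gamma)}$ implies $|\chi|\ge1$. This proves the bound on $|w^+|$.

Next put $a=\gamma\min\{r,1\}^2/12$, and define $\tilde a$ accordingly. Then $\tilde t=(1-a)t+ab(\ell)\in[-1,1]$ and

$$t^+=\big(1-\tilde a(1-a)\big)t+\tilde a\big(b(\tilde\ell)-ab(\ell)\big).\tag{4.4}$$

Since $|b(\tilde\ell)-ab(\ell)|\le(1+a)/2\le1-a$, we have $|t^+|\le1$.

(ii) Fix $\varrho>0$. If $r_n\ge\varrho$, then $\kappa_n$ and $\tilde\kappa_n$ are bounded in terms of $\varrho$. Hence $|\chi_n|=1-\gamma_n+O(\gamma_n^2)\le1-\gamma_n/2$ for large $n$. If $r_n<\varrho$, then $r_{n+1}\le\varrho+O(\gamma_n)$, because $G_b$ is bounded on bounded sets. Since $\sum\gamma_n=+\infty$, eventually $r_n\le2\varrho$. Thus $r_n\to0$, and also $\tilde r_n\to0$.

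For large $n$, (4.4) therefore becomes

$$t_{n+1}-b_\infty=\big(1-\tilde a_n(1-a_n)\big)(t_n-b_\infty).$$

By (i) and the monotonicity of $(\gamma_n)$, we have $2\tilde r_n\ge r_n\ge\min\{r_0,ce^{-1/(2\gamma_n)}\}$. Hence $\tilde a_n$ is at least a positive constant times $\gamma_ne^{-1/\gamma_n}$. It follows that $\sum\tilde a_n=+\infty$ and $t_n\to b_\infty$. ∎

*Proof of Theorem 4.1.* Take $\mathcal G_i=\mathbb R$, $A_i=C_i=\mathrm{Id}$, $L_i=0$ and $v_0=0$. Let all $\mathcal H_i$ equal one Euclidean space $E$. For $G:E\to E$, set

$$Ux=\sum_i\sqrt{\lambda_i/\Lambda}\;x_i,\qquad B=\tfrac\Lambda2\,U^*GU.$$

Then $UU^*=\mathrm{Id}$. If $G$ satisfies (1.3) and the inequalities of Lemma 4.1, then $B$ satisfies (1.1)–(1.3). Starting from $x_0=U^*z_0$, Algorithm 3.1 produces $x_n=U^*z_n$, where

$$z_{n+1}=z_n-\hat\gamma_nG(z_n-\hat\gamma_nGz_n),\qquad\hat\gamma_n=\Lambda\gamma_n/2.$$

Suppose first that $\sum\gamma_n^2<+\infty$. Take $E=\mathbb C$, $Gz=\mathrm iz$ and $z_0=1$. Then $|z_{n+1}|^2=(1-\hat\gamma_n^2+\hat\gamma_n^4)|z_n|^2$, so $|z_n|$ has a positive limit, whereas $0$ is the only zero of $G$.

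Suppose now that the second condition fails, that is, $\sum\hat\gamma_ne^{-1/\hat\gamma_n}=+\infty$. Take $E=\mathbb C\times\mathbb R$, and choose $n_0$ with $\hat\gamma_{n_0}\le1/100$.

For $|w|\ge1$, every profile gives $G_b(w,0)=(\mu w,0)$ with $\mu=1+\mathrm i$. Neither $1-\gamma\mu$ nor $1-\gamma\mu+\gamma^2\mu^2$ vanishes for real $\gamma$. We can thus fix $z_0=(w_0,0)$ with $|w_0|$ so large that, for every profile, $|w_n|,|\tilde w_n|\ge1$ and $t_n=0$ for all $n\le n_0$. From index $n_0$ on, Lemma 4.2 applies to each eventually constant profile.

We construct profiles $b_j$, eventually equal to $(-1)^j/2$, starting with any such $b_1$. Given $b_j$, Lemma 4.2 provides $n_j>n_{j-1}$ such that the orbit of $z_0$ under $G_{b_j}$ satisfies

$$(-1)^jt_{n_j}>\tfrac14.\tag{4.5}$$

The finitely many points $w_n,\tilde w_n$ with $n\le n_j$ are nonzero. Choose $\ell_j\ge j$, beyond the last breakpoint of $b_j$, such that all these points have modulus greater than $e^{-\ell_j}$. Let $b_{j+1}$ agree with $b_j$ up to $\ell_j$, pass affinely to $(-1)^{j+1}/2$ on $[\ell_j,\ell_j+1]$, and remain constant afterwards.

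The pointwise limit $b$ of the $b_j$ is a profile, and it agrees with $b_j$ on $(-\infty,\ell_j]$. By (4.1), $G_b=G_{b_j}$ on $\{|w|\ge e^{-\ell_j}\}$. The orbits of $z_0$ under these two operators therefore coincide up to index $n_j$. Consequently, the orbit under $G_b$ satisfies (4.5) for every $j$, and so it diverges.

This orbit has $|t_n|\le1$. The first paragraph of the proof of Lemma 4.2(ii) applies to any profile, so $w_n\to0$. In particular, the orbit is bounded. ∎

**Remark 4.1.** Consider the single operator $G_0$ with profile $b=0$. By Lemma 4.2(i), for any $\epsilon>0$ and any steps in $[\epsilon,1/100]$, an orbit with $w_0\ne0$ and $|t_0|\le1$ stays at a positive distance from the solution set. The step size rule of [4] therefore cannot be retained by merely enlarging its constant.

**Remark 4.2.** The constant $2$ in (1.5) is exact for the one-sided condition (1.2). One may instead require each $B_i$ to be $\lambda_i$-Lipschitz continuous in $x_i$. Read as a system of three scalar equations, $G_b$ meets this stronger requirement with $\lambda_i=2$ and $\Lambda=6$. For that class, the steps $c/(\Lambda\log(n+2))$ thus always succeed for $c<2$ and can fail for $c\ge6$. We do not determine its exact constant.

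## 5. Strongly Monotone Systems

For strongly monotone Lipschitz operators, the forward-backward-forward method converges linearly [18]. We now determine the order of the best possible rate under (1.2). Throughout this section,

$$0<\sigma\le\min_i\lambda_i,\qquad\Lambda_\sigma:=\sum_i(\lambda_i-\sigma)>0.$$

**Theorem 5.1.** *In Problem 1.1, let $B$ and all $C_i^{-1}$ be $\sigma$-strongly monotone, and let $\bar{\mathbf x}$ be the primal-dual solution. With $\gamma_n=(2\sigma\Lambda_\sigma(n+1))^{-1/2}$, Algorithm 3.1 satisfies*

$$\|(x_n,v_n)-\bar{\mathbf x}\|\le\exp\Big(-(1+o(1))\sqrt{2\sigma n/\Lambda_\sigma}\Big).$$

*The term $o(1)$ depends only on $\sigma$, $\Lambda_\sigma$ and upper bounds for $M$, $\nu_i$, $\|L_i\|$ and the initial distance.*

*Proof.* The operator $B-\sigma\,\mathrm{Id}$ satisfies (1.1) and (1.2) with the constants $\lambda_i-\sigma$. Hence (3.1) and (3.4) hold with $\Lambda_\sigma$ in place of $\Lambda$, for a suitable $K$.

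Fix $\theta\in(0,1)$ and put $a_n=\|\mathbf x_n-\bar{\mathbf x}\|^2$. Strong monotonicity gives

$$\langle\mathbf p_n-\bar{\mathbf x}|\mathbf t_n\rangle\ge\sigma\|\mathbf p_n-\bar{\mathbf x}\|^2\ge\sigma\theta a_n-\frac{\sigma\theta}{1-\theta}d_n^2.$$

For large $n$, (3.3) thus yields

$$a_{n+1}\le(1-2\theta\sigma\gamma_n)a_n+\gamma_n^2\omega(d_n)^2-\theta^2d_n^2.$$

Apply (3.4) with $\gamma=\gamma_n/\theta$, and put $\alpha=2\theta\sqrt{2\sigma/\Lambda_\sigma}$. We obtain

$$a_{n+1}\le\Big(1-\frac\alpha{2\sqrt{n+1}}\Big)a_n+O\big(\gamma_ne^{-\alpha\sqrt{n+1}}\big).$$

Since $\sqrt{n+2}-\sqrt{n+1}\le1/(2\sqrt{n+1})$, the sequence $e^{\alpha\sqrt{n+1}}a_n$ increases by at most $O(\gamma_n)$ at each step. Therefore $a_n=O(\sqrt n\,e^{-\alpha\sqrt n})$.

The finitely many initial steps are controlled uniformly by the bounds $\|\mathbf p_n-\bar{\mathbf x}\|\le\sqrt{a_n}+\gamma_n\omega(\sqrt{a_n})$ and $\|\mathbf x_{n+1}-\mathbf p_n\|\le\gamma_n\omega(d_n)$. As $\theta<1$ is arbitrary, the assertion follows. ∎

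For the lower bound it is enough to consider equations $Bx=0$. Let $\mathcal H_i=\ell^2$. Let $\mathcal B$ be the class of $\sigma$-strongly monotone operators which satisfy (1.2), satisfy (1.3) with $M\le3\Lambda$, and have their zero $\bar x$ in the closed unit ball.

A *deterministic method with $N$ evaluations* chooses $N$ points successively, receives the full value of $B$ at each, and returns a point $\hat x$. Its choices may depend arbitrarily on the previous answers and on the parameters of the class. In particular, line searches are allowed. Let $\mathcal E(N)$ be the infimum of $\sup_{B\in\mathcal B}\|\hat x-\bar x\|$ over all such methods.

**Theorem 5.2.** *As $N\to+\infty$,*

$$\exp\Big(-(2+o(1))\sqrt{\sigma N/\Lambda_\sigma}\Big)\le\mathcal E(N)\le\exp\Big(-(1+o(1))\sqrt{\sigma N/\Lambda_\sigma}\Big).$$

*Proof.* The upper bound follows from Theorem 5.1, since each iteration uses two evaluations.

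For the lower bound we use a tridiagonal chain and a resisting oracle, as in the Lipschitz theory [12, 19]. The additional point is that a chain of arbitrarily large norm can be placed in a small ball without leaving $\mathcal B$.

*The operator.* Given an orthonormal sequence $(u_j)_{j\ge1}$ in $\ell^2$, put $u_0=0$. Define $Su_j=\frac12(u_{j+1}-u_{j-1})$, and let $S=0$ on the orthogonal complement of the sequence. Then $S$ is skew and $\|S\|\le1$. For $\rho\in(0,1)$ and $r=\|z\|$, set

$$g(r)=\max\{0,1-\rho/r\},\qquad\kappa(r)=\int_{\min\{r,1\}}^1\frac{g(\zeta)}\zeta\,d\zeta,\qquad Gz=\tfrac12g(r)z+\kappa(r)Sz,$$

where $g(0)=0$. On the ball of radius $\rho$ we have $G=\kappa(\rho)S$.

For $r>\rho$, $r\ne1$ and $e=z/r$,

$$DG(z)h=\tfrac12\big(gh+(1-g)\langle e|h\rangle e\big)+\kappa Sh+r\kappa'\langle e|h\rangle Se.\tag{5.1}$$

The first term contributes between $\frac g2\|h\|^2$ and $\frac12\|h\|^2$ to $\langle h|DG(z)h\rangle$, and the second contributes zero. The contribution of the third has modulus at most $\frac g2\|h\|^2$, because $|r\kappa'|\le g$ and $Se\perp e$. Integration along segments gives

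$$0\le\langle z-z'|Gz-Gz'\rangle\le\|z-z'\|^2.$$

Moreover, $\|Gz-z/2\|\le\rho/2+\sup_{r\le1}r\log(1/r)\le1$.

Now put

$$Ux=\sum_i\sqrt{(\lambda_i-\sigma)/\Lambda_\sigma}\;x_i,\qquad Bx=\sigma x+U^*\big(\Lambda_\sigma G(Ux)-\sigma\rho u_1\big).$$

Then $UU^*=\mathrm{Id}$. The operator $B$ is $\sigma$-strongly monotone and satisfies (1.2), and $M\le\sigma+\frac52\Lambda_\sigma\le3\Lambda$.

*Its zero.* Let

$$\Gamma=\Lambda_\sigma\kappa(\rho)=\Lambda_\sigma\big(\log(1/\rho)-1+\rho\big),\qquad\vartheta=e^{-\operatorname{arsinh}(\sigma/\Gamma)}\ge e^{-\sigma/\Gamma}.$$

Since $\vartheta^{-1}-\vartheta=2\sigma/\Gamma$, the vector

$$\bar z=-\frac{2\sigma\rho}\Gamma\sum_{j\ge1}(-\vartheta)^ju_j$$

solves $\sigma\bar z+\Gamma S\bar z=\sigma\rho u_1$. Taking the inner product with $\bar z$ gives $\|\bar z\|\le\rho$. Hence $\bar x=U^*\bar z$ is the zero of $B$, and $B\in\mathcal B$.

*Choice of the sequence.* Fix a method and a unit vector $u_1$. Denote the queries by $x^1,\dots,x^N$ and the output by $x^{N+1}$. When $x^j$ is produced, choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to $Ux^1,\dots,Ux^j$. At the end, complete the sequence orthogonally to all these vectors.

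With these choices, $SUx^j=\sum_{l\le j}\langle u_l|Ux^j\rangle Su_l$. The answer $Bx^j$ is therefore determined by $u_1,\dots,u_{j+1}$, and all answers are consistent with the final operator. Since $u_{N+2}\perp Ux^{N+1}$,

$$\|x^{N+1}-\bar x\|\ge|\langle u_{N+2}|\bar z\rangle|\ge\frac{2\sigma\rho}\Gamma\,e^{-\sigma(N+2)/\Gamma}.$$

Finally, take $\rho=e^{-R}$ with $R=\sqrt{\sigma N/\Lambda_\sigma}$. The logarithm of the right side is then $-2R-O(\log R)$, which proves the lower bound. ∎

**Remark 5.1.** Linear convergence is also lost under ordinary Lipschitz continuity in the own variable. Let $m=2$ and $\lambda>\sigma$. Perform the construction directly on $\mathcal H_1\times\mathcal H_2$, choosing the $u_j$ alternately in the two factors. The diagonal blocks of $S$ vanish, so by (5.1) those of $DG$ have norm at most $\frac12+\|e_1\|\|e_2\|\le1$, where $e=(e_1,e_2)$. Each component of $\sigma\,\mathrm{Id}+(\lambda-\sigma)G-\sigma\rho u_1$ is thus $\lambda$-Lipschitz continuous in its own variable. The lower bound holds for these operators with $\lambda-\sigma$ in place of $\Lambda_\sigma$.
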